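# A Universal Experiment for Learning Hamiltonians that Change from Shot to Shot

Claude

*Autonomous unpublished manuscript*

**Abstract.** The couplings of an analog simulator are often redrawn each time it is loaded, so the object to be learned is a probability law over Hamiltonians. We consider $m$ Pauli terms with a bounded coefficient vector that is i.i.d. across shots and constant within a shot. Only evolution time is charged, and no quantum information passes between shots. We prove that one fixed, nonadaptive experiment can replace all others. From its data, a classical procedure (not necessarily efficient) reproduces the transcript of any adaptive, ancilla-assisted protocol of total time $T$, up to a small constant error, whatever the law. For fixed $m$, the experiment takes time $\tilde O(T)$ and uses only single-qubit gates, resets and mid-shot readouts. It is therefore optimal up to logarithms for every learning task at once. For Ising couplings on a large $d$-regular graph with $n$ vertices, the least time of a universal experiment, ancillas allowed, is $\tilde\Theta(d\sqrt n\,T)$. For a fixed number of Ising couplings under known dephasing, we also determine up to logarithms the time needed to distinguish any two laws. Finally, two Rydberg atoms with purely out-of-plane Gaussian disorder have optimal distance-learning time $\tilde\Theta(\epsilon^{-3/2})$, strictly between the Heisenberg and standard limits.

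## I. Introduction

Hamiltonian learning is how an analog simulator is checked against the model it is meant to realize. Liu, Wu and Niu [1] study it for Rydberg arrays, where the couplings $C_6/R_{ij}^6$ are very sensitive to atomic positions. Their goal is to validate models of the position error. But positions are random, and every shot has new ones. An error model is thus a *law* for the couplings, and each Hamiltonian is available for one shot only. Shot-to-shot fluctuations are a leading error in both Rydberg and trapped-ion simulators [2].

Most rigorous work assumes a fixed Hamiltonian, both for algorithms [1,3,4] and for lower bounds [5,6]. For a random Hamiltonian, Montañà-López et al. [7] learn the mean and covariance of a Gaussian law on geometrically local terms. Prabhu et al. [8] give stochastic sensing tasks in which entanglement saves exponentially many shots at fixed sensing time. These results concern particular tasks and particular laws. They leave open whether every new question about the law needs its own optimized experiment.

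In this work we show that it does not, when shots are independent, the Hamiltonian is static within a shot, and the cost is evolution time. Every protocol can be simulated from one fixed collection of classical samples of the couplings, blurred by Gaussian noise at a geometric sequence of resolutions. The device can produce these samples itself. For Ising models on regular graphs, the resulting overhead is optimal up to logarithms. Table I gives a comparison.

The obvious simulation estimates each draw and substitutes the estimate. For $T$ shots of unit length, the standard error bound then requires precision $1/T$ in every shot, and hence time $T^2$. Nor can a shot of length $t$ simply be replaced by a sample blurred at scale $1/t$, since quantum measurements can resolve features that such a sample nearly misses [9]. We show that fine samples are needed only rarely, and that the simulator can decide when to use one *before seeing any data*.

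| Work | Hamiltonian | Output | Cost |
|---|---|---|---|
| [3] | fixed, low-intersection | coefficients | time $\tilde O(1/\epsilon)$ |
| [1] | fixed, fully connected Ising | couplings | reported time $O(n^{3/2}/\epsilon)$ |
| [7] | Gaussian law, geometrically local | mean, covariance | $\tilde O(\epsilon^{-2})$ shots |
| Theorem 3 | fully connected Ising, independent Gaussian disorder $\sigma\ge\epsilon$ | means | time $\tilde\Theta(\sigma\sqrt n/\epsilon^2)$ |
| Theorem 2 | any bounded law, fixed $m$ | that of every time-$T$ protocol | time $\tilde O(T)$ |
| Theorem 2 | any bounded law, $d$-regular Ising | that of every time-$T$ protocol | time $\tilde\Theta(d\sqrt n\,T)$ |

*Table I. Comparison with previous work.*

Section II defines the problem, states the main results, and proves the upper and lower bounds. Section III treats state-preparation and measurement (SPAM) errors, dephasing and atom distances. Two proofs are deferred to the Supplementary Material.

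## II. Results

### A. Problem definition

Let $H(x)=\sum_{a=1}^m x_aP_a$, where the $P_a$ are known, distinct, nonidentity Pauli strings. In the *Ising case*, the terms are $Z_iZ_j$ on the $m$ edges of a graph with $n$ vertices, maximum degree $d$ and no isolated vertex. The complete graph is the model of [1]. The unknown is a law $\mu$ on $[-1,1]^m$, with arbitrary correlations between coordinates.

**Definition 1 (Shot).** A shot of duration $t$ draws a fresh $x\sim\mu$ and prepares
$$\psi(x)=U_Ke^{-it_KH(x)\otimes C_K}\cdots U_1e^{-it_1H(x)\otimes C_1}\psi_0,\qquad t_k\ge0,\quad \sum_k t_k\le t .$$
The $U_k$ are arbitrary unitaries on the system and a finite ancilla. The $C_k$ are Hermitian ancilla operators of norm at most one. A projective measurement then gives $y$ with probability $p(y|x)=\|\Pi_y\psi(x)\|^2$.

This covers mid-shot measurements, feedforward, error correction, and controlled or reversed evolution. Our own experiments use only forward evolution, $C_k=1$. The map $\psi$ is entire, and Duhamel's formula gives, for every multi-index $\alpha$ and real $x$,
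$$\|\partial^\alpha\psi(x)\|\le t^{|\alpha|}.\tag{1}$$

**Definition 2 (Protocol).** A protocol of total time $T$ is a finite decision tree of shots, possibly chosen at random, whose durations sum to at most $T$ on every branch. Its transcript is the list of outcomes. Gates, readouts and classical computation are free.

**Definition 3 (Universality).** A data set is $(T,\delta)$-universal if, for every protocol of total time $T$, some classical randomized map turns the data into that protocol's transcript within total variation distance $\delta$. The same map must work for every $\mu$.

A *blurred sample of resolution $r$* is $x+rg$, with fresh $x\sim\mu$ and independent $g\sim N(0,I_m)$. Throughout, $T\ge1$ and $0<\delta\le1/8$. Tildes hide powers of $\log(2mT)$ or $\log(2m/\epsilon)$, with $\delta$ fixed.

### B. Main Results

**Theorem 1 (Blurred samples are universal).** There are resolutions $r_1,\dots,r_N$, depending only on $m,T,\delta$, with $N=\tilde O(mT)$ and
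$$\sum_{i=1}^N\frac1{r_i}=O\!\left(\frac{\sqrt m\,T}{\delta}\log^2\frac{mT}{\delta}\right),$$
such that independent blurred samples of these resolutions are $(T,\delta)$-universal.

Call an experiment *elementary* if it is nonadaptive and uses no ancillas, only single-qubit gates, resets and readouts. These may occur during a shot. Put $\chi=m$ in general and $\chi=d+1$ in the Ising case.

**Theorem 2 (The cost of a universal experiment).**

(a) An elementary experiment of total time $\tilde O(\chi\sqrt m\,T)$ produces $(T,\delta)$-universal data.

(b) In the Ising case, time $\tilde O(\sqrt{dm}\,T)$ suffices with ancillas.

(c) In the Ising case with $m$ above an absolute constant, every protocol producing such data needs time $\Omega\big(mT/(\sqrt n\log m)\big)$.

On $d$-regular graphs, (b) and (c) match at $\tilde\Theta(d\sqrt n\,T)$. This is $\tilde\Theta(n^{3/2}T)$ for the complete graph. For bounded degree it is $\tilde\Theta(\sqrt n\,T)$, and the elementary experiment attains it.

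By (a), any task that some protocol solves in time $T$ with probability $p$ can be solved from the elementary data with probability $p-\delta$. This holds for every prior assumption on $\mu$, even one chosen after the data are taken. For fixed $m$, adaptivity, ancillas and quantum signal processing thus save at most logarithmic factors over this one experiment.

The same tools settle the estimation problem of [1] in the presence of disorder. For this statement only, we allow unbounded coefficients.

**Theorem 3 (Mean couplings).** Consider the Ising case on a $d$-regular graph with $m\ge2$. Let $\mu=N(\theta,\sigma^2I_m)$ with unknown $\theta\in[-1,1]^m$, and let $\epsilon\le\sigma\le1$ and $\epsilon\le1/10$. With ancillas allowed, the least total time to estimate all $\theta_a$ within $\epsilon$ with probability $0.99$ is $\tilde\Theta(\sigma\sqrt d/\epsilon^2)$.

### C. Methods

#### 1. Simulation from records of finite precision

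A *ladder* is a random sequence $(x,R_1,\dots,R_J)$ with $x\sim\mu$. A *level-$j$ sample* is an independent copy of $(R_1,\dots,R_j)$, and level $0$ contains no data. The next lemma adapts Kalikow's decomposition [10]. Related ideas underlie Bernoulli factories [11] and multilevel Monte Carlo [12].

**Lemma 1.** Let $\kappa\ge1$ and $J=\lceil\log_2(\kappa T/\delta)\rceil$. Suppose that for every shot of duration $t$, and every $0\le j\le J$ with $\eta_j:=\kappa t2^{-j}<1$, there are nonnegative numbers $\ell_j(y)$, determined by a level-$j$ sample without knowledge of $\mu$, such that
$$\sum_y\ell_j(y)\ge1-\eta_j,\qquad \mathbb E\sum_y\big(\ell_j(y)-p(y|x)\big)_+\le\epsilon_0\eta_j .\tag{2}$$
Then $N_j=\lceil2\kappa T2^{-j}+\log(J/\delta)\rceil$ samples at each level $1\le j\le J$ simulate every protocol of total time $T$ with error at most $2\delta+2\epsilon_0\kappa T$.

*Proof.* Fix a shot. Where $\kappa t2^{-j}\ge1$, set $\eta_j=1$ and $\ell_j=0$. Set $\eta_{-1}=1$, $f_{-1}=0$, and
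$$f_j=f_{j-1}+\lambda_j(\ell_j-f_{j-1})_+ ,$$
with $\lambda_j\in[0,1]$ chosen so that $f_j$ has mass exactly $1-\eta_j$. The first condition in (2) makes this possible. By induction, $f_J\le\max_j\ell_j$.

The increment $f_j-f_{j-1}$ is nonnegative and is determined by a level-$j$ sample. Its mass $\pi_j=\eta_{j-1}-\eta_j$ is not random.

The simulator picks $j$ with probability $\pi_j$, takes an unused level-$j$ sample, and draws $y$ from $(f_j-f_{j-1})/\pi_j$. With the remaining probability $\eta_J$, it returns an arbitrary outcome. The increments telescope in expectation, so the output law is $\mathbb Ef_J$ plus a measure of mass $\eta_J$. Its distance from the true law $\mathbb E\,p(\cdot|x)$ is at most
$$\eta_J+\sum_j\mathbb E\sum_y(\ell_j-p)_+\le\kappa t\,(2^{-J}+2\epsilon_0).$$
Coupling the simulated and true protocols shot by shot bounds the total error by $\delta+2\epsilon_0\kappa T$, provided samples never run out.

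For $j\ge1$, the number $D_j$ of level-$j$ samples used is a sum of indicators with conditional probabilities $\pi_j\le\kappa t2^{-j}$. These sum to at most $\kappa T2^{-j}$ on every branch. Hence $\mathbb Ee^{D_j}\le\exp(2\kappa T2^{-j})$, and $\Pr(D_j>N_j)\le\delta/J$. ∎

We need two constructions of the $\ell_j$. The first uses a cube known to contain $x$.

**Lemma 2.** For every shot of duration $t$ and every $c\in\mathbb R^m$,
$$\sum_y\ \min_{\|x-c\|_\infty\le\rho}p(y|x)\ge1-4mt\rho .$$

*Proof.* Assume $mt\rho\le1/4$. On the cube, Taylor expansion gives
$$\|\Pi_y\psi(x)\|\ge\|\Pi_y\psi(c)\|-S_y,\qquad S_y=\sum_{\alpha\ne0}\frac{\rho^{|\alpha|}}{\alpha!}\|\Pi_y\partial^\alpha\psi(c)\| .$$
By (1) and Minkowski's inequality, $(\sum_yS_y^2)^{1/2}\le e^{mt\rho}-1\le2mt\rho$. Now use $(u-v)_+^2\ge u^2-2uv$ for $u,v\ge0$, and Cauchy–Schwarz. ∎

Lemma 2 alone would lose a factor $m$. To reach $\sqrt m$, we form an unbiased estimate of the state and subtract a safety margin computed from its estimated derivatives. Comparing derivatives of successive orders under Gaussian noise is an idea from work on polynomial threshold functions [13].

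**Lemma 3.** Let $q\ge2$ be an integer, and suppose $\eta:=32q\sqrt m\,rt<1$. For every shot of duration $t$ there are functions $\ell(y|\hat x)\ge0$ with $\sum_y\ell(y|\hat x)\ge1-\eta$ such that, for every $x$,
$$\mathbb E_g\sum_y\big(\ell(y|x+rg)-p(y|x)\big)_+\le2\cdot3^{-q/2}\eta .$$

*Proof.* Let $\Phi(w)=\mathbb E\,\psi(w+irg')$ with $g'\sim N(0,I_m)$. The Hermite polynomials satisfy $\mathrm{He}_\alpha(g)=\mathbb E_{g'}(g+ig')^\alpha$. So, at $\hat x=x+rg$,
$$\partial^\beta\Phi(\hat x)=\sum_\alpha\partial^{\alpha+\beta}\psi(x)\,\frac{r^{|\alpha|}\mathrm{He}_\alpha(g)}{\alpha!}.\tag{3}$$
All series converge by (1).

Fix $y$, and write $\mathcal D_kF=(r^k\Pi_y\partial^\beta F/\sqrt{\beta!})_{|\beta|=k}$. Put
$$a_k=\|\mathcal D_k\psi(x)\|,\qquad \hat a_k=\|\mathcal D_k\Phi(\hat x)\|,\qquad e_k=\|\mathcal D_k\Phi(\hat x)-\mathcal D_k\psi(x)\| .$$
Thus $a_0^2=p(y|x)$. With $A=4q$, define the following function of $\hat x$:
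$$\ell^0(y)=\Big(\hat a_0-\sum_{k=1}^{q-1}A^k\hat a_k\Big)_+^2 .$$

*The margin dominates the error.* By (3) and Vandermonde's identity, the degree-$l$ Hermite component of $\mathcal D_k\Phi(\hat x)$ has squared $L^2$ norm $\binom{k+l}{l}a_{k+l}^2$. For $k<q$ we have $\binom{k+l}l\le(k+1)^l\le q^l$. Gaussian hypercontractivity [14] bounds the $L^q$ norm of a degree-$l$ component by $(q-1)^{l/2}$ times its $L^2$ norm. This extends to Hilbert-space values by Minkowski's inequality. Therefore $\|e_k\|_{L^q}\le\sum_{l\ge1}q^la_{k+l}$. Set
$$E=\sum_{k=0}^{q-1}A^ke_k,\qquad W=\sum_{k\ge1}A^ka_k,\qquad W'=\sum_{k\ge q}A^ka_k .$$
Then $\|E\|_{L^q}\le\sum_{l\ge1}4^{-l}W=W/3$. The excess $E'=(E-W)_+$ vanishes if $W=0$, and otherwise satisfies
$$\mathbb E\,E'^2\le\mathbb E\,E^q/W^{q-2}\le3^{-q}W^2 .$$
Since $|\hat a_k-a_k|\le e_k$,
$$(a_0-2W-E')_+^2\ \le\ \ell^0(y)\ \le\ (a_0+E'+W')^2.\tag{4}$$

*Summing over outcomes.* Let $|\cdot|$ denote the Euclidean norm over $y$. We have $|a_0|=1$, and (1) gives $|a_k|^2\le(mr^2t^2)^k/k!$. Put $u=Art\sqrt m=\eta/8<1/8$ and $v=2u\,3^{-q/2}$. Then
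$$|W|\le2u,\qquad |W'|\le2u^q\le v,\qquad \mathbb E|E'|^2\le v^2 .$$
By (4) and Cauchy–Schwarz,
$$\mathbb E\sum_y(\ell^0-p)_+\le4v+4v^2\le5v,\qquad \sum_y\ell^0\ge1-\eta-2|E'| .$$
Obtain $\ell$ from $\ell^0$ by adding to one fixed outcome any mass needed to reach $1-\eta$. The expected addition is at most $2v$. Finally, $7v\le2\cdot3^{-q/2}\eta$. ∎

*Proof of Theorem 1.* Let $B$ be Brownian motion in $\mathbb R^m$, and take the ladder $R_j=x+B(m4^{-j})$. A blurred sample of resolution $\sqrt m\,2^{-j}$ yields a level-$j$ sample, because the coarser records are obtained by adding independent increments.

Take $\kappa=32qm$. For $j=0$, condition (2) follows from Lemma 2 on $[-1,1]^m$. For $j\ge1$, it follows from Lemma 3 with $\epsilon_0=2\cdot3^{-q/2}$. Some $q=O(\log(mT/\delta))$ gives $2\epsilon_0\kappa T\le\delta$, so Lemma 1 has error $3\delta$. The sum of the inverse resolutions is
$$\sum_{j=1}^J\frac{N_j2^j}{\sqrt m}=O\!\left(\frac{\kappa T}{\sqrt m}\Big[J+\frac{\log(J/\delta)}\delta\Big]\right).$$
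Replace $\delta$ by $\delta/3$. ∎

#### 2. Taking the records

A *$k$-trial* for term $a$ is a Ramsey measurement of duration $2^{k-1}$ with a uniformly random analysis angle $\phi$. It returns $b=\pm1$ with mean $\cos(2^kx_a-\phi)$.

To implement it, rotate $P_a$ to a product of $Z$ operators. Prepare one qubit of its support in $|+\rangle$ and the others in $|0\rangle$, and refocus the remaining terms.

In the Ising case, a whole matching can be treated at once. Give each matched pair and each unmatched atom its own Walsh function of time, and apply $X$ pulses at its sign changes. All couplings outside the matching cancel exactly. By Vizing's theorem, $d+1$ matchings cover the graph.

For general terms, average over the Pauli strings that commute with $P_a$, as in Hamiltonian reshaping [3]. This cancels every other term. The error tends to zero with the pulse spacing, at no cost in evolution time. In both cases, $\chi$ batches give one trial for every term.

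> **Algorithm 1 (one shot, precision $2^{-j}$).** Start from the estimate $0$. For $k=\min(1,j),\dots,j$:
>
> 1. Perform $L$ $k$-trials for every term $a$.
> 2. For each $a$, compute $\vartheta_a=\arg\sum be^{i\phi}$ over those trials.
> 3. Let $(R_k)_a$ be the solution of $2^kz\equiv\vartheta_a\pmod{2\pi}$ nearest to the previous estimate.

This is robust phase estimation [15], carried out within a single shot.

**Lemma 4.** Algorithm 1 has duration at most $\chi L2^j$. Except with probability $4m\max(1,j)e^{-L/72}$, every stage has $\|R_k-x\|_\infty\le2^{-k}$. This remains true if each trial's outcome probability is wrong by at most $1/16$, conditionally on $x$, its angle and the earlier trials of that term.

*Proof.* Ideally $\mathbb E\,be^{i\phi}=e^{i2^kx_a}/2$. The permitted error moves each conditional mean by at most $1/8$. By Azuma's inequality, the real and imaginary sampling errors are both at most $1/6$, except with probability $4e^{-L/72}$.

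Since $1/8+\sqrt2/6<(\sin1)/2$, the phase error is then at most $1$. So some solution lies within $2^{-k}$ of $x_a$. By induction it lies within $3\cdot2^{-k}<\pi2^{-k}$ of the previous estimate, and is the one selected. ∎

**Lemma 5.** Let $r>0$ and let $q\ge2$ be an integer. With ideal operations, one shot produces a blurred sample of resolution $r$ in either of two ways:

(a) by elementary operations, with duration $O(\chi q^3/r)$ and total variation error $O(me^{-q}\log(2+q/r))$;

(b) in the Ising case with ancillas, with duration $O(\sqrt{d(q+\log n)}/r)$ and error $O(e^{-q})$, for $x$ in any prescribed bounded set.

The proof is in Supplementary Sec. S1. Applying Lemma 5 to the samples of Theorem 1, with $q=O(\log(mT/\delta))$, proves Theorem 2(a) and (b).

For the upper bound of Theorem 3, use Lemma 5(b) on a set containing all draws with high probability. Average $O(\sigma^2\epsilon^{-2}\log m)$ samples of resolution $\sigma$. Each costs $\tilde O(\sqrt d/\sigma)$.

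**Remark.** Our experiments move no atoms, but they use refocusing, which the in-situ circuits of [1] avoid. Those circuits cannot be universal for large $T$ when $m\ge4$. If only one atom is driven between preparation and readout, the Ising evolution splits into $2\times2$ blocks. Each entry of the output state then depends on only three linear forms in $x$, taken from a finite list. Choose a small nonzero $v_k$ in the kernel of each triple. The convolution of the measures $\delta_0-\delta_{v_k}$ is nonzero, and all these projections annihilate it. Its normalized positive and negative parts are distinct laws that such circuits never distinguish.

### D. Optimality discussion

Both lower bounds rest on a dimension count, in the tradition of [16]. See [5,6] for related counting bounds for fixed Hamiltonians.

**Lemma 6.** In the Ising case with $m\ge2$, let $s$ have independent entries that are all uniform signs or all standard normal. Let $y$ be the outcome of a shot of duration $t$ on $x=\theta+\sigma s$. Then
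$$V:=\mathbb E\,\big\|\mathbb E[s|y]\big\|_2^2=O\big((\sigma t\sqrt{mn}+\log m)\log m\big).$$

*Proof.* A subgaussian tail bound over the $2^n$ spin configurations gives $\|H(s)\|\le4\sqrt{mn}$, except with probability $m^{-2}$.

The order-$k$ Dyson term of $\psi(\theta+\sigma s)$ is a polynomial of degree $k$ in $s$, with norm at most $(\sigma t\|H(s)\|)^k/k!$. Truncate at degree $D=\lceil8e\sigma t\sqrt{mn}+\log_2m\rceil$. On the good event, the remainder has norm at most $1/m$.

The coefficients of the truncated polynomial span a space of dimension $K\le(m+1)^D$. Its projector $Q$ satisfies $\mathbb E\|(1-Q)\psi\|^2\le2/m^2$, and
$$p(y|x)\le2\operatorname{tr}(\Pi_yQ)+2\|\Pi_y(1-Q)\psi(x)\|^2 .$$
Let $v_y$ be a unit vector along $\mathbb E[s|y]$. It follows that
$$\Pr(s\cdot v_y>u)\le2Ke^{-u^2/2}+4/m^2 .$$
Take $u^2=2\log(Km^2)$. Jensen's inequality, Cauchy–Schwarz and $\mathbb E\|s\|_2^4\le3m^2$ give $V\le\mathbb E(s\cdot v_y)_+^2\le u^2+\sqrt{18}$. ∎

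*Proof of Theorem 2(c).* Suppose a protocol of time $T'$ produces universal data $y$. Let $\mu$ be the point mass at $x=\sigma s$, where $s$ is a uniform sign vector and $\sigma=1/(2T\sqrt m)$.

For $z\in\{\pm1\}^n$, let $w_z$ have entry $z_iz_j$ on edge $ij$, and put $\omega=w_z\cdot s/\sqrt m$. Controlled evolution of $|z\rangle$ for time $T$ gives a sign with mean $\sin(\omega/2)$. Its simulation $b_z$ has the same mean within $2\delta\le1/4$. Using $\omega\sin(\omega/2)\ge\omega^2/2-\omega^4/48$, we obtain
$$\frac3{16}\le\mathbb E[b_z\omega]\le\frac{\mathbb E\,\big|w_z\cdot\mathbb E[s|y]\big|}{\sqrt m}.$$
The second inequality holds because $b_z$ depends on $s$ only through $y$. The entries of $w_z$ are orthonormal for uniform $z$, so averaging over $z$ gives $V\ge9m/256$.

On a point mass, and for each value of its random seed, the protocol is a single shot of duration $T'$. Lemma 6 therefore gives
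$$m=O\big((T'\sqrt n/T+\log m)\log m\big),$$
which is the claim. ∎

For blurred samples, $V=O(m\sigma^2\sum_ir_i^{-2})$. The same argument thus forces $\sum_i1/r_i=\Omega(\sqrt m\,T)$ for every Ising graph. Theorem 1 is therefore also tight up to logarithms.

*Proof of the lower bound in Theorem 3.* The score of a shot is $\mathbb E[s|y]/\sigma$, so its Fisher matrix has trace $V/\sigma^2$. By (1) and convexity, the trace is also at most $4mt^2$. Use this second bound when $\sigma t\sqrt{mn}<1$, and Lemma 6 otherwise. Fisher information adds along the tree, so the whole protocol has
$$\operatorname{tr}I=O\big(T\sqrt{mn}\,\log^2m/\sigma\big).$$

Put the product $\cos^2$ prior on $[-10\epsilon,10\epsilon]^m$, and clip the estimator to this cube. Its mean squared error per coordinate is at most $5\epsilon^2$. The van Trees inequality [17] bounds the average of these errors below by $\big(\mathbb E\operatorname{tr}I/m+\pi^2/(100\epsilon^2)\big)^{-1}$. Hence $\mathbb E\operatorname{tr}I\ge m/(10\epsilon^2)$. Since $m=nd/2$, we get $T=\Omega\big(\sigma\sqrt d/(\epsilon^2\log^2m)\big)$. ∎

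## III. Experiment deployment

### 1. Robustness against realistic error

**SPAM and coherent errors.** Lemma 1 never uses the distribution of the errors in the records. It only needs them to be reproducible, and then they cancel in the telescoping sum.

**Theorem 4.** Suppose the trials have unknown errors within the $1/16$ tolerance of Lemma 4. Suppose also that shots are independent, and that $x$ and the first $j$ stages have the same joint law in every shot containing those stages. Then an elementary experiment of time $\tilde O(\chi mT)$ is $(T,\delta)$-universal for *error-free* protocols. The simulator needs no knowledge of the errors.

*Proof.* Use the records of Algorithm 1 as the ladder, and let $\ell_j(y)$ be the minimum of $p(y|\cdot)$ over the cube of radius $2^{-j}$ about $R_j$, with $R_0=0$. For the analysis, replace each inaccurate record by $x$. Lemma 2 then gives (2) with $\kappa=4m$ and $\epsilon_0=0$.

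By Lemma 4, some $L=O(\log(mT/\delta))$ ensures that no record in the data is replaced, except with probability $\delta$. The time is at most $\sum_jN_j\chi L2^j=\tilde O(\chi mT)$. Rescale $\delta$. ∎

**Decoherence.** Validating an error model requires distinguishing it from alternatives. We determine the cost of doing so for every pair of laws. Write $h^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Let $h_r$ be this Hellinger distance between the blurred samples of resolution $r$ from two laws $\mu$ and $\nu$.

**Theorem 5.** Consider the Ising case with fixed $m$, forward evolution, and ideal gates and readouts. Let each atom dephase under $\rho\mapsto\gamma(Z_i\rho Z_i-\rho)$, at a known rate $0\le\gamma\le1/16$. For distinct laws $\mu,\nu$ on $[-1,1]^m$, put
$$\Lambda=\inf_{0<r\le1}\frac{1/r+\gamma/r^2}{h_r^2}.$$
The least total time to distinguish $\mu$ from $\nu$ with error $1/3$ equals $\Lambda$ up to a factor $O_m(\log^3(2+\Lambda))$ in either direction. An elementary experiment attains the upper bound.

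The proof is in Supplementary Sec. S2. For two point masses at distance $\epsilon\le1$, the formula gives the familiar $1/\epsilon+\gamma/\epsilon^2$.

### 2. Application to atom distances

Consider two atoms with in-plane separation $R$ and a Gaussian relative displacement $\zeta R$ perpendicular to the array. Neglecting in-plane fluctuations, their coupling is
$$x=\theta(1+\zeta^2)^{-3},\qquad \theta=C_6/R^6,\qquad \zeta\sim N(0,\sigma^2).$$

**Theorem 6.** Fix $\sigma>0$, let $\theta\in[1/2,1]$, and assume no dephasing. As $\epsilon\to0$, the least total time to estimate $\theta$, or equivalently $R$, within $\epsilon$ with probability $2/3$ is $\tilde\Theta(\epsilon^{-3/2})$. Protocols making one Ramsey measurement per shot need $\Omega(\epsilon^{-2})$, even with adaptive durations and angles.

*Proof.* Always $x\le\theta$, and $\Pr(x\ge\theta-\epsilon/2)=\Omega(\sqrt\epsilon)$. Run Algorithm 1 at precision $\epsilon/2$ on $O(\epsilon^{-1/2})$ shots, and report the largest estimate. This proves the upper bound.

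For the lower bounds we use the following fact. If every shot of duration $t$ has $h^2\le ct$ between two hypotheses, then the transcripts have $h^2\le cT$. This follows by induction on the tree, applied to the affinity $1-h^2/2$.

Compare two values of $\theta$ that differ by $3\epsilon$. By (1), $p(\cdot|x)$ is $t$-Lipschitz in Hellinger distance as a function of $\log x$ for $0<x\le1$. For $t\le1$, convexity gives $h^2=O(t^2\epsilon^2)$.

For $t>1$, put $\rho=\max(\epsilon,1/t)$. We have $\log x=\log\theta-U$, where $U=3\log(1+\zeta^2)$. Its density $f(u)$ is $u^{-1/2}$ times a smooth positive function on $[0,\infty)$, and $(\sqrt f)'$ decays rapidly at infinity. A smooth cutoff on $[\rho,2\rho]$ splits $f=f_1+f_2$ into nonnegative parts with
$$\int f_1=O(\rho^{1/2}),\qquad \int\big((\sqrt{f_2})'\big)^2=O(\rho^{-3/2}).$$
Now $h^2$ is subadditive over sums of measures. Apply the Lipschitz bound to $f_1$ and data processing to $f_2$:
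$$h^2=O\big(\rho^{1/2}\min(1,t^2\epsilon^2)+\epsilon^2\rho^{-3/2}\big)=O(\epsilon^2\rho^{-3/2})=O(t\epsilon^{3/2}).$$
Hence $T=\Omega(\epsilon^{-3/2})$.

A single Ramsey bit has Fisher information at most $|\partial_\theta\mathbb Ee^{2itx}|^2/(1-|\mathbb Ee^{2itx}|^2)$. For $t\ge1$, the denominator is bounded below because $x/\theta$ has a density. Stationary phase at $\zeta=0$ makes the numerator $O(t)$. For $t\le1$, the information is $O(t^2)$. So $h^2=O(t\epsilon^2)$, which proves the last claim. ∎

## IV. Conclusion

When a Hamiltonian is redrawn in every shot, one fixed schedule of measurements suffices to reproduce any protocol. For finitely many couplings it loses only logarithms. For Ising models on large regular graphs, its overhead $\tilde\Theta(d\sqrt n)$ is unavoidable for a universal experiment.

These statements concern evolution time. The elementary experiment needs fast pulses and mid-shot readout, its longest shots last a time of order at least $T$, and we claim no efficiency for the simulator. Under dephasing we prove optimal testing, but not full simulation. Three questions remain open: the cost of elementary universal experiments on dense graphs, whether $\sqrt m$ is attainable with unknown SPAM errors, and what changes when atoms move appreciably within a shot.

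## Supplementary Material

### S1. Proof of Lemma 5

**(a)** Run Algorithm 1 with $L=72q$, where $\rho=2^{-j}$ is the largest power of two not exceeding $r/(9q^2)$. The duration is $O(\chi q^3/r)$.

Because the angles are uniform, the last-stage phase errors are independent across terms, with a known law that does not depend on $x$. On the success event they determine $R_j-x$. So, within the stated error, $R_j=x+\xi$, where $\xi$ is independent of $x$ and has i.i.d. coordinates with a known law on $[-\rho,\rho]$. It remains to add noise that makes each coordinate Gaussian.

Rescale to $r=1$, and let $G$ be the standard normal density. Define $\mathcal Nf(z)=\mathbb E[f(z)-f(z-\xi_1)]$, so that $1-\mathcal N$ is convolution with the law of $\xi_1$. Put
$$w=\sum_{k=0}^{q-1}\mathcal N^kG,\qquad\text{so that}\qquad \int w=1,\quad (1-\mathcal N)w=G-\mathcal N^qG .$$
By the fundamental theorem of calculus, $|\mathcal N^kG|$ is at most $\rho^k$ times an average of translates of $|G^{(k)}|=|\mathrm{He}_k|G$ by at most $k\rho$. This has three consequences.

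- Cauchy–Schwarz gives $\|\mathcal N^qG\|_1\le\rho^q\sqrt{q!}\le9^{-q}$.
- For $|z|\le q$ and $k<q$, the bound $|\mathrm{He}_k(z)|\le(|z|+\sqrt k)^k$ gives $|\mathcal N^kG(z)|\le2(3q\rho)^kG(z)$. Since $3q\rho\le1/3$, we have $w\ge0$ on $[-q,q]$.
- Cauchy–Schwarz also gives $\int_{|z|>q}|w|\le\sum_{k<q}\rho^k\sqrt{k!}\,\Pr(|g_1|>q-1)^{1/2}=O(e^{-q})$.

Adding independent noise with density proportional to $w_+$ thus makes each coordinate Gaussian within $O(e^{-q})$.

**(b)** We use phase kickback as in [18], together with Krivine's rounding [19]. See [20] for related synthesis of Ising gates.

Prepare a pointer $w\in\mathbb R^m$ whose wavefunction is the square root of the $N(0,I_m/(4r^2))$ density. After the phase $e^{-iw\cdot x}$, a measurement of the conjugate variable returns $x+rg$, up to sign.

To apply the phase, regard $w$ as a symmetric $n\times n$ matrix $M$ supported on the edges. The matrix Gaussian series inequality [21], with variance parameter $d/(4r^2)$, gives
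$$\Pr(\|M\|>t/2)\le2n\,e^{-t^2r^2/(2d)} .$$
This is at most $e^{-2q}$ for some $t=O(\sqrt{d(q+\log n)}/r)$.

Suppose $\|M\|\le t/2$, and let $\Sigma=I+\sin[\pi M/(2t)]$, with the sine taken entrywise. The operator norm is submultiplicative under entrywise products, so $\|\Sigma-I\|\le\sinh(\pi/4)<1$. Hence $\Sigma$ is a correlation matrix. The sign vector $z$ of an $N(0,\Sigma)$ variable satisfies
$$\mathbb E\,z_iz_j=\tfrac2\pi\arcsin\Sigma_{ij}=M_{ij}/t\qquad(i\ne j).$$
Controlled on $w$, hold the system in each $|z\rangle$ for time $t\Pr(z)$, and then return it to $|0^n\rangle$. The accumulated phase is exactly $e^{-iw\cdot x}$.

The excluded pointer values change the state by $O(e^{-q})$. For bounded $x$, a sufficiently large and fine finite grid for the pointer, with the outcome dithered within its cell, adds arbitrarily little error. ∎

### S2. Proof of Theorem 5

One inequality gives both directions. For any kernel $p$, write $p_\mu=\int p(\cdot|x)\,d\mu(x)$.

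**Lemma 7.** Suppose $h(p(\cdot|x),p(\cdot|x'))\le\lambda\|x-x'\|_\infty$ for all $x,x'$. Take a ladder that, under both $\mu$ and $\nu$, has $\|R_j-x\|_\infty\le2^{-j}$ for all $j\le J$ except with probability $\delta_0$. Let $H_j$ be the Hellinger distance between its level-$j$ samples under the two laws. Then
$$h(p_\mu,p_\nu)=O\Big(\lambda\sum_{1\le j\le J,\ 2^j>\lambda}2^{-j}H_j+\lambda2^{-J}+\lambda\sqrt{\delta_0}\Big).$$

*Proof.* Replacing inaccurate records by $x$ changes each $H_j$ by $O(\sqrt{\delta_0})$, so assume $\delta_0=0$. We use $\Delta(P,Q)=\int(P-Q)^2/(P+Q)$, which lies between $h^2$ and $2h^2$. Set
$$f=\frac{p_\mu-p_\nu}{p_\mu+p_\nu},\qquad F(x)=\int f\,p(\cdot|x),\qquad S(x)^2=\int f^2p(\cdot|x).$$
Then $\Delta:=\Delta(p_\mu,p_\nu)=(\mathbb E_\mu-\mathbb E_\nu)F=(\mathbb E_\mu+\mathbb E_\nu)S^2$. By Cauchy–Schwarz, $|F|\le S$ and
$$|F(x)-F(x')|\le\lambda\|x-x'\|_\infty\big(S(x)+S(x')\big).$$

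Let $R_0=0$ and $w_j=\min(1,\lambda2^{1-j})$. If $w_j=1$, set $F_j=0$. Otherwise, let $F_j$ be the maximum of $F-w_jS$ over the cube of radius $2^{-j}$ about $R_j$. In both cases,
$$|F_j-F(x)|\le w_jS(x).$$
Add a last level that reveals $x$, with $F_{J+1}=F(x)$, $w_{J+1}=0$ and $H_{J+1}\le\sqrt2$.

Each difference $F_j-F_{j-1}$ is a function of a level-$j$ sample. Cauchy–Schwarz therefore gives
$$\big|(\mathbb E_\mu-\mathbb E_\nu)(F_j-F_{j-1})\big|\le\sqrt2\,H_j\,(w_j+w_{j-1})\sqrt\Delta .$$
The difference vanishes when $w_j=1$, and $F_0$ is constant. Sum over $j$ and divide by $\sqrt\Delta$. ∎

Write $\tau(r)=1/r+\gamma/r^2$. Constants may now depend on $m$. For $2^j>\lambda$,
$$\lambda^24^{-j}\tau(2^{-j})\le\lambda+\gamma\lambda^2.\tag{S1}$$

**Lower bound.** We use the following result [22,23]. Suppose the derivative of the Hamiltonian is $\sum_{ij}\mathfrak h_{ij}L_i^\dagger L_j$, where the $L_i$ are the jump operators and $\mathfrak h$ is Hermitian. Then, with arbitrary ancillas and controls, the quantum Fisher information after time $t$ is at most $4t\|\sum_i(\mathfrak hL)_i^\dagger(\mathfrak hL)_i\|$.

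For a direction $v$, take $L_i=\sqrt\gamma Z_i$ and $\mathfrak h_{ij}=v_{ij}/(2\gamma)$. Integrating along segments shows that every shot has Lipschitz constant $\lambda=O(\sqrt{t/\gamma})$. Also $\lambda\le mt$ by (1), since dephasing is a mixture of pulse sequences. Thus $\lambda+\gamma\lambda^2=O(t)$.

Apply Lemma 7 to the Brownian ladder with resolutions $2^{-j}/\sqrt{2q}$. It has $\delta_0\le2mJe^{-q}$. By the definition of $\Lambda$, it also has $H_j^2\le2q\,\tau(2^{-j})/\Lambda$. Choose $J,q=O(\log(2+\Lambda))$ with $4^{-J}+\delta_0\le\Lambda^{-2}$. By (S1), every shot with $t\le\Lambda$ satisfies
$$h^2(p_\mu,p_\nu)=O\big(t\log^3(2+\Lambda)/\Lambda\big).$$
If $T\le\Lambda$, these bounds add along the tree as in Theorem 6. A successful test needs $h=\Omega(1)$, which proves the lower bound.

**Upper bound.** Take $L=72q$ in Algorithm 1. Dephasing multiplies the contrast of a $k$-trial by $e^{-\gamma2^k}$, so Lemma 4 applies while $\gamma2^k\le1/8$.

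If $\gamma>0$, let $k_0\ge1$ be the last such stage. Replace each later stage $k$ by $L4^{k-k_0}$ $k_0$-trials. Dephasing does not shift the phase of $\mathbb E\,be^{i\phi}$. The concentration bound in Lemma 4 therefore gives phase error at most $2^{k_0-k}$, with the same failure probability. Taking the solution nearest to $R_{k_0}$ gives precision $2^{-k}$. We obtain a ladder with $\delta_0\le4mJe^{-q}$ whose level $j$ costs time $O(q\,\tau(2^{-j}))$.

Choose $r\le1$ with $\tau(r)/h_r^2\le2\Lambda$. Then $1/r\le4\Lambda$ and $h_r^2\ge1/(2\Lambda)$. Apply Lemma 7 with this ladder to the kernel $p(\cdot|x)=N(x,r^2I_m)$, for which $\lambda=\sqrt m/(2r)$.

Suitable $J,q=O(\log(2+\Lambda))$ make the last two terms contribute at most $h_r/2$. Some level with $2^j>\lambda$ must then satisfy $\lambda2^{-j}H_j=\Omega(h_r/J)$. A likelihood-ratio test on $O(H_j^{-2})$ shots of that level succeeds. By (S1), its total time is
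$$O\!\left(qJ^2\,\frac{\lambda+\gamma\lambda^2}{h_r^2}\right)=O\big(\Lambda\log^3(2+\Lambda)\big).\qquad∎$$
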